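\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\KL}{\mathrm{KL}}
\title{Spurious identification of individual mediator effects\\ by enriched Dirichlet process mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The indirect effect of one mediator among several is defined by combining mediator values from different treatment arms. The resulting combination may never occur in either arm, and the effect is then unidentified even when the arms overlap perfectly. In this paper, we ask what the three-level enriched Dirichlet process mixture of Roy, Daniels, Kelly and Roy (2022) reports in this situation. We consider binary data with an outcome that is logistic on the combinations that do occur. With gamma priors on the concentration parameters, the posterior of every individual indirect effect converges to a point mass at the logistic extrapolation, although the prior has full support. Credible intervals therefore have limiting coverage zero at every other point of the identified interval. The rate is a random power of the sample size, and we find the limiting law of the exponent. For a group of mediators, the collapse occurs if and only if every required combination is within Hamming distance one of a possible one. Fixing the second-level concentration makes all effects collapse, while fixing the first-level concentration prevents the collapse of every unidentified effect.
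\end{abstract}

\section{Introduction}
In many mediation studies, the mediators are competing responses to the same event. A physician chooses among antibiotics, and a patient chooses among therapies. Some combinations are common, while others never occur. Investigators nevertheless wish to know how much of the effect of an exposure passes through each mediator.

Kim et al.\ (2019) defined such effects by setting some mediators to their values under control and the rest to their values under treatment. Roy et al.\ (2022) identified them by assuming that the two sets of values are independent given the confounders. For estimation they extended the enriched Dirichlet process of Wade et al.\ (2011, 2014) to three levels (EDP3), so as to allow interactions among mediators without a parametric model. Their application has a binary outcome, exposure and confounders, and fifteen antibiotics as binary mediators. Their independence assumption gives positive probability to every pattern obtained by splicing a control pattern with a treated one. If a spliced pattern never occurs, the data say nothing about its outcome, but the model still returns a posterior.

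Positivity is a recognized difficulty in mediation analysis (Chatton et al., 2026). Bayesian nonparametric (BNP) methods under poor overlap have been examined numerically by Li et al.\ (2023) and Zhu et al.\ (2023), and Manrique-Vallier and Reiter (2014) adapted latent class models to known structural zeros. The general theory of partial identification says that the posterior approaches the conditional prior on the identified set (Poirier, 1998; Gustafson, 2005; Moon and Schorfheide, 2012). That theory does not determine the limit here. The true law lies on the boundary of the simplex, where the EDP3 specifies no conditional prior.

The closest technical work concerns clustering. Miller and Harrison (2014) showed that Dirichlet process mixtures with fixed concentration are inconsistent for the number of components. Rousseau and Mengersen (2011) and Ascolani (2026) bounded the weight of superfluous components by about $n^{-1/2}$, for finite and Dirichlet process mixtures respectively. Ascolani et al.\ (2023) showed that a prior on the concentration can drive it to zero and restore clustering consistency, for instance for separated location kernels with bounded support. The role of the concentration in our argument builds on their observation. We need to compare weights of order $n^{-1}$ and smaller, in a nested model whose kernels overlap.

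Our objective is to determine (a) \emph{when the posterior of an unidentified indirect effect concentrates at a point} and (b) \emph{how fast it does so}. The answer depends on which levels of the EDP3 have their concentration learned. When all are learned, every individual effect collapses to its logistic extrapolation, provided that the logistic model fits the patterns that occur. The posterior thus becomes certain that two drugs do not interact without ever seeing them given together. To our knowledge, these are the first limit theorems for unidentified causal effects under Dirichlet process mixtures.

Section \ref{s:eff} defines the effects and gives their identified intervals, and Section \ref{s:mod} specifies the model. Section \ref{s:th} states the main results, and Section \ref{s:comp} treats the regression used in post-processing. Section \ref{s:ill} gives two examples and Section \ref{s:dis} a discussion. All proofs are in the Appendix.

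\section{Causal Effects, Assumptions and Partial Identifiability}\label{s:eff}
The outcome $Y$, treatment $A$, mediators $M=(M_1,\dots,M_Q)$ and confounders $L$ are binary, and $L$ may be empty. Write $X=(A,L)$, with sample space $\mathcal X$, and $z=(m,x)$. For a law $p$ of $O=(Y,M,X)$, let $f$ be the law of $(M,X)$ and let $g(z)=p(Y=1\mid z)$. We observe $n$ independent draws from $p_0$, whose components are $f_0$ and $g_0$.

For $T\subseteq\{1,\dots,Q\}$, the natural indirect effect through $T$ is
\[
\Delta_T=E\big[Y(1,M(1))-Y(1,M_T(0),M_{-T}(1))\big].
\]
It is called \emph{individual} if $|T|=1$, \emph{pairwise} if $|T|=2$ and \emph{joint} if $|T|=Q$.

We keep the three causal assumptions of Roy et al.\ (2022). First, treatment is ignorable given $L$. Second, the law of the treated outcome given $L$ and a mediator value does not depend on which treatment levels induced that value. Third, $M(0)$ and $M(1)$ are independent given $L$. We read the third as independence of the two vectors, which is how their identification proof uses it. The resulting formula is
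\begin{equation}\label{e:delta}
\Delta_T=\sum_z\{\mu_\emptyset(z)-\mu_T(z)\}\,g(z),\qquad
\mu_T(m,1,\ell)=f(\ell)\,f(m_T\mid0,\ell)\,f(m_{-T}\mid1,\ell),
\end{equation}
with $\mu_T(m,0,\ell)=0$. We write $\mu_T^0$ for $\mu_T$ under $f_0$.

\begin{assumption}\label{a:S}
For a proper subset $S$ of $\{0,1\}^Q$, the support of $f_0$ is $\cS=S\times\mathcal X$. Moreover, $0<g_0<1$ on $\cS$.
\end{assumption}

This assumption says that some mediator patterns are \emph{forbidden}, and that they are the same in both arms and all strata. The direct effect and the joint indirect effect are therefore identified. The analyst need not know $S$. We write $Z=S^c\times\mathcal X$ for the forbidden cells.

Call $(m_T,m'_{-T})$ a \emph{spliced pattern} if $m,m'\in S$. Let $D_T$ be the largest Hamming distance from a spliced pattern to $S$. Then $D_T\le\min(|T|,Q-|T|)$, so $D_T\le1$ for every individual effect.

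\begin{thm}\label{t:id}
Under Assumption \ref{a:S}, the values of $\Delta_T$ compatible with $p_0$ and the causal assumptions form an interval of length $\mu_T^0(Z)$. This length is positive exactly when $D_T\ge1$. If no mediator is constant on $S$, then at least one individual effect is unidentified.
\end{thm}

\section{BNP Model for the observed data}\label{s:mod}
Let $\Lambda$ be the logistic function, and let $\phi(z)\in\mathbb R^d$ be a vector of regressors whose first entry is $1$. The model is
\begin{equation}\label{e:model}
\begin{aligned}
Y_i\mid M_i,X_i,\theta_i&\sim\text{Bernoulli}\{g_{\theta_i}(M_i,X_i)\},\qquad g_\theta(z)=\Lambda(\theta^\top\phi(z)),\\
M_{iq}\mid X_i,\omega_i&\sim\text{Bernoulli}\{\Lambda(\omega_{iq0}+\omega_{iq}^\top X_i)\},\quad\text{independently over }q,\\
X_{ir}\mid\psi_i&\sim\text{Bernoulli}(\psi_{ir}),\quad\text{independently over }r,\\
(\theta_i,\omega_i,\psi_i)\mid P&\sim P,\qquad P\sim\text{EDP3}(\alpha_\theta,\alpha_\omega,\alpha_\psi,P_{0,\theta}\times P_{0,\omega}\times P_{0,\psi}).
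\end{aligned}
\end{equation}
Thus a Dirichlet process $DP(\alpha_\theta,P_{0,\theta})$ generates \emph{outcome clusters}. Each contains an independent $DP(\alpha_\omega,P_{0,\omega})$ of \emph{mediator clusters}, and each of these contains an independent $DP(\alpha_\psi,P_{0,\psi})$.

Roy et al.\ (2022) leave the links and coefficient priors general. We take $P_{0,\theta}$ to be a nondegenerate normal law. Under $P_{0,\omega}$, the baseline probabilities $\Lambda(\omega_{q0})$ are independent Beta variables. The slopes are independent of them, and are either normal or boundedly supported. Zero slopes are allowed, and give the latent class kernel of Dunson and Xing (2009). Finally, $P_{0,\psi}$ is a product of Beta laws. The induced prior has full support on the laws of $O$. It gives every cell positive probability almost surely, so \eqref{e:delta} defines a posterior for every $\Delta_T$.

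\begin{assumption}\label{a:L}
The vectors $\phi(z)$, $z\in\cS$, span $\mathbb R^d$, and $g_0=g_{\theta_0}$ on $\cS$ for some $\theta_0$.
\end{assumption}

This assumption concerns only the patterns that occur, so it does not shorten the identified interval. For example, if $M_1=M_2=1$ is forbidden, it allows an arbitrary interaction between $M_1$ and $M_2$. The \emph{logistic extrapolation} $\Delta_T^*$ is the value of \eqref{e:delta} with $f=f_0$ and with $g=g_{\theta_0}$ on all cells.

The three concentration parameters are independent, and each is either fixed or has a gamma prior (Escobar and West, 1995). The choice for $\alpha_\psi$ will not matter. We distinguish three regimes.
\begin{itemize}
\item[(I)] Both $\alpha_\theta$ and $\alpha_\omega$ have gamma priors. Here we take the main-effects model $\phi(z)=(1,m,x)$ and suppose that $\theta_0\ne0$.
\item[(II)] $\alpha_\theta$ has a gamma prior and $\alpha_\omega$ is fixed. Here $\phi$ and $\theta_0$ are arbitrary.
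\item[(III)] $\alpha_\theta$ is fixed.
\end{itemize}
The sampler of Roy et al.\ (2022) updates all three parameters, as in regime (I). In regimes (I) and (II), $s$ denotes the shape of the gamma prior on $\alpha_\theta$.

\section{Theoretical Development}\label{s:th}
We write $\Pi_n$ for the posterior. Limits of posterior probabilities are in probability under $p_0$.

\subsection{Outcome clusters}
Let $J_n$ be the number of outcome clusters occupied by the $n$ subjects.

\begin{thm}\label{t:J}
Under Assumptions \ref{a:S} and \ref{a:L}, in regime (I) or (II), $\Pi_n(J_n=1)\to1$.
\end{thm}

No separation of the kernels is assumed, and $f_0$ is arbitrary on $\cS$. The forbidden patterns drive the result. A mediator cluster of appreciable weight must nearly avoid them, which costs a power of $n$ in prior probability. Hence only boundedly many such clusters survive, and the posterior prefers to give them a common outcome model.

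\subsection{Indirect effects when the outcome concentration is learned}
\begin{thm}\label{t:main}
Suppose that Assumptions \ref{a:S} and \ref{a:L} hold and that $D_T\ge1$, so that $\Delta_T$ is unidentified.
\begin{enumerate}
\item In regime (I) with $D_T=1$, and in regime (II) with any $D_T$,
\[
\Pi_n\big(|\Delta_T-\Delta_T^*|\le n^{-t}\big)\longrightarrow(1+t)^{-s}\qquad\text{for every }0<t<\tfrac12.
\]
In particular, the posterior of $\Delta_T$ converges to the point mass at $\Delta_T^*$.
\item In regime (I) with $D_T\ge2$, for every $0<t<\frac12$,
\[
\Pi_n\big(|\Delta_T-\Delta_T^*|\le n^{-t}\big)\ge(D_T+t)^{-s}-o_P(1).
\]
However, the posterior does not concentrate at a point. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$ and with probability at least $1-\varepsilon$, no interval of length $\delta$ has posterior probability above $1-\delta$.
\end{enumerate}
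\end{thm}

Part 1 covers every unidentified individual effect. Both ends of an equal-tailed credible interval of fixed level converge to $\Delta_T^*$, so its coverage tends to zero at every other point of the identified interval.

In regime (II) the theorem need not restrict the true law beyond its support. Suppose that $S$ consists of $Q+1$ affinely independent patterns, as when at most one drug is ever given. If $\phi$ has a separate intercept and separate mediator coefficients for each $x$, then Assumption \ref{a:S} implies Assumption \ref{a:L}.

The three levels explain the theorem. A forbidden cell receives mass from occupied mediator clusters, from new mediator clusters inside the occupied outcome cluster, and from new outcome clusters. The first two sources predict with $\theta\approx\theta_0$, so only the third expresses uncertainty. The first contributes about $1/n$ next to $S$, and polynomially less farther away. A new cluster contributes about $1/n$ if its concentration is fixed, and polynomially less if it is learned.

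\subsection{Indirect effects when the outcome concentration is fixed}
The next result does not require Assumption \ref{a:L}.

\begin{thm}\label{t:fixed}
Under Assumption \ref{a:S}, in regime (III), if $D_T\ge1$ then
\[
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ E_{p_0}\sup_{I}\Pi_n(\Delta_T\in I)=0,
\]
where $I$ ranges over the intervals of length $\delta$. In particular, the posterior does not concentrate around any estimator.
\end{thm}

\section{Computations}\label{s:comp}
In their post-processing, Roy et al.\ (2022) integrate out the unoccupied clusters. The regression in their Step c is that of $\bar p$, the conditional mean of $p$ given the nested partition, the parameters of the occupied clusters and the concentrations. Let $\bar\Delta_T$ be \eqref{e:delta} evaluated at $\bar p$. It collapses as well.

\begin{thm}\label{t:comp}
Under the conditions of Theorem \ref{t:main}(1), with boundedly supported slopes, $(\log n)(\bar\Delta_T-\Delta_T^*)$ is bounded in posterior probability.
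\end{thm}

The problem is easy to detect from posterior draws. For each draw, evaluate \eqref{e:delta} twice, setting $g$ to $0$ and then to $1$ on the cells with no observations. By Lemma \ref{l:contr}, these two numbers converge to the ends of the identified interval at rate $\sqrt{\log n/n}$ in all three regimes.

\section{Illustration}\label{s:ill}
The numbers in this section are exact calculations.

\medskip\noindent\textbf{Scenario 1}: \emph{Two alternative drugs.} Treatment is randomized and there are no confounders. The patterns $00,10,01$ have probabilities $0.1,0.8,0.1$ under control and $0.1,0.1,0.8$ under treatment. The outcome has log odds $m_1\log3+\gamma m_1m_2$. For $T=\{1\}$, the forbidden pattern $11$ has spliced probability $0.64$, and
\[
\Delta_{\{1\}}=0.305-0.64\,\Lambda(\log3+\gamma).
\]
The identified interval is $[-0.335,\,0.305]$. In regimes (I) and (II), the posterior converges to $-0.175$ whatever the value of $\gamma$. If $\gamma=-2\log3$, the true effect is $0.145$, and the posterior probability of the wrong sign tends to one. The tails shrink slowly. For $s=1$, the intervals centered at $-0.175$ with posterior probabilities $0.8$ and $0.95$ have lengths $n^{-1/4+o_P(1)}$ and $n^{-1/19+o_P(1)}$.

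\medskip\noindent\textbf{Scenario 2}: \emph{Two pairs of alternatives.} Let $Q=4$. Drugs 1 and 3 are never given together, nor are drugs 2 and 4, and all other patterns occur. The four individual effects are unidentified, and in regime (I), under Assumption \ref{a:L}, all four collapse. The pairwise effect through $\{1,2\}$ requires the pattern $1111$, so $D_{\{1,2\}}=2$ and this effect does not collapse.

\section{Discussion}\label{s:dis}
A prior with full support need not remain uncertain about what the data cannot reveal. In the EDP3, uncertainty about a forbidden pattern is carried by the unoccupied outcome clusters. Never seeing the pattern is evidence against those clusters, and a learned concentration parameter responds by removing them. Hence a posterior that is much narrower than the prior does not show that an individual effect is identified. Fixing $\alpha_\theta$ prevents the collapse but does not guarantee coverage, and we recommend reporting the bounds of Section \ref{s:comp}.

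Several questions remain. Our results are asymptotic, and we make no claim about the particular data set analyzed by Roy et al.\ (2022). Without Assumption \ref{a:L}, several outcome clusters may survive, and we have not determined the limit in regimes (I) and (II). Our proofs use the exponential tails of the mediator intercepts, so normal intercepts need a separate analysis. Finally, Theorem \ref{t:fixed} excludes a collapse but does not give the limiting posterior in regime (III).

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{t:id}}
The first and third causal assumptions make $\mu_T^0$ the law of the spliced mediators and $L$. The second, with the first, makes their conditional outcome mean equal to $g_0$ on $\cS$. On $Z$ this mean lies in $[0,1]$, so $\Delta_T$ lies in an interval of length $\mu_T^0(Z)$.

Conversely, extend $g_0$ to $Z$ by any values in $[0,1]$. Given $L$, let $A$, $M(0)$, $M(1)$ and a uniform variable $U$ be independent, the first three having the laws prescribed by $f_0$. Set $Y(a,m)=1\{U\le g_0(m,a,L)\}$. This model satisfies the causal assumptions and reproduces $p_0$, and varying the extension attains the whole interval.

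The patterns charged by $\mu_T^0$ are exactly the spliced ones, which gives the second claim. For the third, some $m'\in S$ and $m\notin S$ differ in a single coordinate $q$, because the cube is connected. The value $m_q$ occurs in $S$, so $m$ is spliced for $T=\{q\}$. \qed

\subsection{Preliminary results}
\paragraph{Conventions.} Let $\hat p$ be the empirical law. By the central limit theorem, it suffices to argue uniformly over samples from the support of $p_0$ with $\|\hat p-p_0\|_1\le B/\sqrt n$, for each fixed $B$. The positive constants $c,C$ may depend on $B$ and change from line to line, and $n$ is large. ``With high probability'' and ``tight'' refer to $\Pi_n$. We write $\Pi$ for the prior, $\cL$ for the likelihood, $\Pi_n[\cdot]$ for posterior expectation, and
\[
\alpha=\alpha_\theta,\qquad\beta=\alpha_\omega,\qquad\epsilon_n=\sqrt{\log n/n}.
\]

We describe a mediator cluster by $\xi=(\omega,F)$, where $F$ is its law of $X$, and regard $P$ as a measure on pairs $(\theta,\xi)$. Given $\alpha_\psi$, the $\xi$'s are independent draws from a law $H$. A cluster gives $(M,X)$ the law $f_\xi(m,x)=k_\omega(m\mid x)F(x)$, where $k_\omega$ is the mediator kernel.

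Put $h(\omega)=\min_xk_\omega(S^c\mid x)$, so that $h(\omega)\le f_\xi(Z)$. We have $k_\omega(m\mid x)\ge2^{-Q}e^{-\|\omega\|_1}$, and $\|\omega\|_1$ has an exponential moment. Hence, for some $\kappa\in(0,\frac12]$,
\begin{equation}\label{e:h}
P_{0,\omega}(h\le t)\le Ct^\kappa\quad(t>0).
\end{equation}
Let $\sigma(\omega)$ be the sum of the absolute values of the slopes. Let $\bar\sigma$ be a constant bound on $\sigma$ in the bounded case, and $(\log n)^{2/3}$ in the normal case. Set
\[
\bar w=n^{-1/2}(\log n)^{1/4},\qquad\eta=n^{-1/2-\kappa/4}.
\]
A mediator cluster is \emph{heavy} if its weight in $P$ exceeds $\bar w$, and \emph{light} otherwise.

\paragraph{Known facts.} Let $G\sim DP(\gamma,G_0)$, with $G_0$ nonatomic.
\begin{itemize}
\item[(F1)] The expectation of a sum over ordered $k$-tuples of distinct atoms of $G$ is obtained by integrating their weights against $\gamma^k(1-\sum w_i)^{\gamma-1}\prod dw_i/w_i$. Their locations are independent draws from $G_0$, and the normalized remainder is an independent copy of $G$. This is invariance under size-biased deletion (Pitman, 2006).
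\item[(F2)] Given a sample of size $n$ from $G$, the unsampled atoms have total weight Beta$(\gamma,n)$, and after normalization they form an independent copy of $G$ (Pitman, 1996). The sample has a single distinct value with probability $\gamma\Gamma(\gamma)\Gamma(n)/\Gamma(\gamma+n)$.
\item[(F3)] For $0<u\le1$, $E(\int u\,dG)^{-\gamma}=\exp(-\gamma\int\log u\,dG_0)$. This follows by monotone convergence from the identity of Cifarelli and Regazzini (1990).
\end{itemize}

Select $K$ distinct mediator clusters, and let $\rho$ be their partition into $J$ outcome clusters. Then
\begin{equation}\label{e:dec}
P=\sum_{l=1}^Kw_l\,\delta_{(\theta_{\rho(l)},\xi_l)}+\sum_{j=1}^Jr_j\,\delta_{\theta_j}\otimes G_j+r_0P'.
\end{equation}
Apply (F1) at both levels. A sum over such selections becomes an integral over the simplex of $(w,r_0,\dots,r_J)$, with density
\begin{equation}\label{e:palm}
\alpha^J\beta^K\,r_0^{\alpha-1}\prod_{j=1}^Jr_j^{\beta-1}\pi_j^{-\beta}\prod_{l=1}^Kw_l^{-1},
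\qquad\pi_j=r_j+\sum_{\rho(l)=j}w_l .
\end{equation}
Given the concentrations, the $\theta_j$, the $\xi_l$, the $G_j\sim DP(\beta,H)$ and $P'$ are independent prior draws.

\begin{lem}\label{l:contr}
Under Assumption \ref{a:S}, the marginal likelihood is at least $n^{-C}\cL(p_0)$ for every sample from the support of $p_0$. For the samples under consideration, $d\Pi_n/d\Pi\le n^C$, and the event
\[
\cG=\{\|p-p_0\|_1\le C\epsilon_n,\ f(Z)\le C\epsilon_n^2\}
\]
has posterior probability at least $1-1/n$.
\end{lem}
\begin{proof}
Restrict the concentrations to a compact subset of $(0,\infty)$, and list $\cS$ as $z_1,\dots,z_N$. For $j\le N$, require the $j$th stick-breaking outcome cluster to have weight within $c/n$ of $f_0(z_j)$, and $g_{\theta_j}(z_j)$ within $c/n$ of $g_0(z_j)$. Require its first sticks at both lower levels to exceed $1-c/n$, and their kernels to give $z_j$ probability at least $1-c/n$. These finitely many requirements have joint prior probability at least $n^{-C}$. They imply $\|p-p_0\|_1\le1/n$, and so $\cL(p)\ge c\cL(p_0)$. This proves the first claim.

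Since $\cL(p_0)\ge c\cL(\hat p)$, we obtain $d\Pi_n/d\Pi\le n^C\exp\{-n\KL(\hat p\|p)\}$. Now use Pinsker's inequality and $\KL(\hat p\|p)\ge-\log\{1-f(Z)\}\ge f(Z)$.
\end{proof}

\begin{lem}\label{l:few}
Under Assumption \ref{a:S}, there is a constant $K_0$ such that the following hold with high probability. There are at most $K_0$ heavy clusters, and each has $\sigma(\omega)\le\bar\sigma$. The light clusters have total weight at most $\eta$. Finally, $\alpha,\beta\le\log^2n$.
\end{lem}
\begin{proof}
The bounds on $\sigma$, $\alpha$ and $\beta$ fail with prior probability smaller than every power of $n$, since there are at most $1/\bar w$ heavy clusters. Lemma \ref{l:contr} transfers this to the posterior.

The stick-breaking weights of a Dirichlet process with concentration $\gamma$ satisfy $\pi_{j+1}\le e^{-\tau_j}$, where $(\tau_j)$ is a Poisson process of rate $\gamma$. Using this at both levels, the number of heavy clusters has $k$th prior moment $O(\log^{2k}n)$. On $\cG$, every heavy cluster has $h\le C\epsilon_n^2/\bar w\le n^{-1/3}$. By \eqref{e:h}, the prior probability of having $k$ such clusters is at most $n^{-k\kappa/3+o(1)}$. Taking $k$ large and using Lemma \ref{l:contr} gives $K_0$.

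For the light clusters, we compare $P$ with the measure $P^-$ obtained by deleting one of them and renormalizing. Let the deleted cluster have weight $w\le\bar w$ and law $p^+$, so that $p=(1-w)p^-+wp^+$. On $\cG$ we have $\hat p/p^-=1+O(\epsilon_n)$ on the support of $p_0$. Therefore
\begin{equation}\label{e:del}
\log\frac{\cL(p)}{\cL(p^-)}\le nw\sum_o\hat p(o)\Big\{\frac{p^+(o)}{p^-(o)}-1\Big\}\le Cn\bar w\epsilon_n=C(\log n)^{3/4}.
\end{equation}
On $\cG$, the deleted cluster also satisfies $h\le C\epsilon_n^2/w$.

In \eqref{e:palm} with $K=J=1$, substitute $r_1=(1-w)\pi$. The measure becomes
\[
\frac\beta w(1-w)^{\alpha-1}\Big(\frac{r_1}{r_1+w}\Big)^\beta dw\ \times\ \frac\alpha\pi(1-\pi)^{\alpha-1}d\pi .
\]
By (F1), integration against the second factor amounts to drawing $P^-$ from the prior and summing over its outcome clusters. Also $(1-w)^{\alpha-1}\le2$ and $r_1/(r_1+w)\le\min(1,\pi/w)$. Combining these facts with \eqref{e:h} and \eqref{e:del} gives
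\begin{equation}\label{e:light}
\Pi_n[1_\cG\times\text{light weight}]\le n^{o(1)}\int_0^{\bar w}(nw)^{-\kappa}\,\Pi_n[\Upsilon(w)]\,dw,
\qquad\Upsilon(w)=\beta\sum_j\min(1,\pi_j/w)^\beta,
\end{equation}
where the sum is over all outcome clusters.

Under the prior, $\Upsilon(w)\le\beta+\sum_j\beta\min(1,e^{-\tau_j}/w)^\beta$. Given $\alpha$ and $\beta$, this Poisson sum has terms at most $\beta$ and mean $\alpha\beta\log(1/w)+\alpha$. Its $i$th cumulant is at most $\beta^{i-1}$ times its mean. Hence $\|\Upsilon(w)\|_{L^k(\Pi)}\le C_k\log(1/w)$ for every $k$. H\"older's inequality and Lemma \ref{l:contr} give $\Pi_n[\Upsilon(w)]\le C_kn^{C/k}\log(1/w)$. As $k$ is arbitrary, \eqref{e:light} is at most $n^{-1/2-\kappa/2+o(1)}$. Markov's inequality completes the proof.
\end{proof}

The next lemma measures the cost of using several outcome clusters. For nonnegative functions $W_1,\dots,W_J$ on $\cS$ that sum to one, and a fixed $c>0$, put
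\[
I_n(W)=n^{d/2}\int\exp\Big[-cn\sum_{z\in\cS}\Big\{\sum_jW_j(z)g_{\theta_j}(z)-g_0(z)\Big\}^2\Big]\prod_jP_{0,\theta}(d\theta_j).
\]

\begin{lem}\label{l:occam}
Under Assumption \ref{a:L}, $I_n(W)$ is bounded uniformly in $n$ and $W$. If $\phi(z)=(1,m,x)$, $\theta_0\ne0$ and $J\ge2$, then $I_n(W)\to0$ uniformly over those $W$ with $\min_j\|W_j\|_\infty\ge\bar w/2$.
\end{lem}
\begin{proof}
Write $\theta_j=u+\delta_j$ with $\delta_1=0$, and let $t_z^0=\theta_0^\top\phi(z)$. Define $t_z=t_z(\delta,W)$ as the unique solution of
\begin{equation}\label{e:tz}
\sum_jW_j(z)\Lambda(t_z+\delta_j^\top\phi(z))=\Lambda(t_z^0).
\end{equation}
Then $|t_z-t_z^0|\le C|\delta|$. Within distance one of $t_z$, the left side has derivative at least $\chi=ce^{-C|\delta|}$. By monotonicity, the difference in braces in $I_n$ is at least $\chi\min\{1,|u^\top\phi(z)-t_z|\}$ in absolute value.

Let $V\subseteq\mathbb R^\cS$ be the $d$-dimensional space of functions $z\mapsto u^\top\phi(z)$. The prior density of $(u,\delta)$ is at most $Ce^{-c|u|^2-c|\delta|^2}$. Integrating over $u$ gives
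\[
I_n(W)\le C\int\chi^{-d}e^{-c|\delta|^2}\Big\{e^{-cn\chi^2\operatorname{dist}(t,V)^2}+(n\chi^2)^{d/2}e^{-cn\chi^2}\Big\}d\delta .
\]
The factor in braces is bounded and the remaining factor is integrable. This proves the first claim. For the second, by compactness and dominated convergence, it suffices to take admissible $W^{(n)}\to W$ and show that $\sqrt n\operatorname{dist}(t,V)\to\infty$ for almost every $\delta$, along a subsequence.

We use the following observation. \emph{If smooth functions $F_z$ with $F_z(0)=0$ satisfy $(F_z(b^\top\phi(z)))_{z\in\cS}\in V$ for every $b$, then they are all the same linear function.} Indeed, take $m\ne m'$ in $S$ and $x\ne x'$. We have $\phi(m,x)+\phi(m',x')=\phi(m',x)+\phi(m,x')$, and any three of these vectors are linearly independent. Thus
\[
F_{m,x}(y)+F_{m',x'}(y+y'+y'')=F_{m',x}(y+y')+F_{m,x'}(y+y'')
\]
for all real $y,y',y''$. Differentiating in $y'$, and separately in $y''$, shows that the derivatives are constant and equal.

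\emph{Case 1: two of the limits, say $W_1$ and $W_2$, are not identically zero.} Suppose that $t(\delta,W)\in V$ for all $\delta$. Take $\delta_2=b$ and the other $\delta_j$ zero. Then $t_z-t_z^0=F_z(b^\top\phi(z))$ with $F_z'(0)=-W_2(z)$. By the observation, $W_2$ is a constant $w\in(0,1)$ and
\[
w\Lambda(t_z^0+(1-w)y)+(1-w)\Lambda(t_z^0-wy)=g_0(z)\quad\text{for all }y.
\]
Letting $y\to\pm\infty$ gives $w=g_0(z)=1-w$ for every $z\in\cS$. Hence $\theta_0=0$, a contradiction. The real analytic function $\delta\mapsto\operatorname{dist}(t(\delta,W),V)^2$ is therefore positive almost everywhere. Continuity in $W$ settles this case.

\emph{Case 2: one limit, say $W_1$, is identically one.} Put $e_n=\max_{j\ge2}\|W_j^{(n)}\|_\infty$. Along a subsequence, $W_j^{(n)}/e_n\to\tilde W_j$ for $j\ge2$, with $\tilde W_2\ne0$ after relabeling. By \eqref{e:tz},
\[
\frac{t_z-t_z^0}{e_n}\longrightarrow-\sum_{j\ge2}\tilde W_j(z)\,\frac{\Lambda(t_z^0+\delta_j^\top\phi(z))-\Lambda(t_z^0)}{\Lambda'(t_z^0)} .
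\]
When only $\delta_2$ is nonzero, the limit has the form $F_z(\delta_2^\top\phi(z))$ with the $F_z$ bounded and not all zero. By the observation and analyticity, the limit lies outside $V$ for almost every $\delta$. Since $t^0\in V$ and $\sqrt n\,e_n\ge\sqrt n\,\bar w/2\to\infty$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:J}}
\emph{Step 1: separating the heavy clusters.} Let $\cV_K$ be the set of $(v,\xi_1,\dots,\xi_K)$, with $v$ a probability vector, for which $\tilde f=\sum_lv_lf_{\xi_l}$ satisfies
\[
\min_lv_l>\bar w,\qquad\max_l\sigma(\omega_l)\le\bar\sigma,\qquad\|\tilde f-f_0\|_1\le C\epsilon_n,\qquad\tilde f(Z)\le C\epsilon_n^2 .
\]
Let $\cE_{K,J}$ be the event that $\alpha,\beta\le\log^2n$ and $P$ has the form \eqref{e:dec} with
\[
r=r_0+\dots+r_J\le\eta,\qquad w_l=(1-r)v_l,\qquad(v,\xi)\in\cV_K .
\]
The $K$ selected clusters are then exactly those of weight above $\eta$. Thus the events are disjoint, and the representation is unique up to order. By Lemmas \ref{l:contr} and \ref{l:few}, the union of the $\cE_{K,J}\cap\cG$ over $J\le K\le K_0$ holds with high probability. In the coordinates $(v,r_0,\dots,r_J)$, the factor $\prod w_l^{-1}$ in \eqref{e:palm} becomes $(1-r)^{-1}\prod v_l^{-1}$.

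Let $\tilde p$ be the law of $O$ under the $K$ selected clusters with weights $v$. Let $\zeta_0,\zeta_1,\dots,\zeta_J$ be the probabilities of $Z$ under $P',G_1,\dots,G_J$. Whenever $\|\tilde p-p_0\|_1\le C\epsilon_n$, expanding the logarithm gives
\begin{equation}\label{e:lik}
\log\cL(p)=\log\cL(\tilde p)-n\sum_{j=0}^Jr_j\zeta_j+O(n\eta\epsilon_n+n\eta^2),
\end{equation}
and the error is $o(1)$.

Factor $\cL(\tilde p)=\cL_1(\tilde f)\cL_2(\tilde g)$ into the likelihoods of $(M,X)$ and of $Y$ given $(M,X)$. Here
\[
\tilde g=\sum_jW_jg_{\theta_j},\qquad W_j=\sum_{\rho(l)=j}v_lf_{\xi_l}\big/\tilde f,
\qquad\max_{\cS}W_j\ge\bar w-\tilde f(Z)\ge\bar w/2 .
\]
Let $\hat\cL_2$ be the maximum of $\cL_2$ over all functions $g$. Pinsker's inequality in each cell gives $\cL_2(g)\le C\hat\cL_2\exp\{-cn\sum_\cS(g-g_0)^2\}$. Also $\cL_2(g_\theta)\ge c\hat\cL_2$ when $|\theta-\theta_0|\le n^{-1/2}$.

Define the benchmark
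\[
N_K=\hat\cL_2\,n^{-d/2}\;E\big[\beta^{K-1}n^{-\alpha-\beta}\big]\;E\int_{\cV_K}\cL_1(\tilde f)\,\frac{dv}{\prod_lv_l}\,H^K(d\xi),
\]
where the expectations are over the prior of the concentrations. In regime (I) the first expectation has order $(\log n)^{-(s+s'+K-1)}$, where $s'$ is the shape for $\beta$. In regime (II) it has order $n^{-\beta}(\log n)^{-s}$.

\emph{Step 2: a lower bound.} Take $J=1$, $|\theta_1-\theta_0|\le n^{-1/2}$ and $r_0,r_1\le1/n$. Then \eqref{e:palm} and \eqref{e:lik} give
\begin{equation}\label{e:low}
\int_{\cE_{K,1}}\cL\,d\Pi\ge cN_K .
\end{equation}

\emph{Step 3: an upper bound.} By \eqref{e:h}, $E\log(1/h)<\infty$. Hence (F3) and Jensen's inequality give $E\zeta_0^{-\alpha}\le C^\alpha$ and $E\zeta_j^{-\beta}\le C^\beta$ for $j\ge1$, conditionally on any values of the concentrations. Let $v_{(j)}=\sum_{\rho(l)=j}v_l$, so that $\pi_j\ge v_{(j)}/2$. Integrate each $r_j$ over $(0,\infty)$ and average over $P'$ and the $G_j$. The factors of \eqref{e:palm} and \eqref{e:lik} that involve these variables or $\alpha,\beta$ contribute at most a constant times
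\[
\mathcal D=\alpha^{J-1}\beta^{K-J}\,\Gamma(1+\alpha)\Big(\frac Cn\Big)^\alpha\prod_{j=1}^J\Gamma(1+\beta)\Big(\frac C{nv_{(j)}}\Big)^\beta .
\]
We have $\Gamma(1+y)\le(1+y)^y$, $\alpha,\beta\le\log^2n$ and $nv_{(j)}\ge\sqrt n$. Moreover, the largest $v_{(j)}$ is at least $1/K$. Thus
\[
\mathcal D\le\alpha^{J-1}\beta^{K-J}n^{-\alpha/2-\beta/3}\ \text{ in (I)},\qquad
\mathcal D\le C\alpha^{J-1}n^{-\alpha/2-\beta-(J-1)\beta/3}\ \text{ in (II)}.
\]
Each bound has expectation $O(E[\beta^{K-1}n^{-\alpha-\beta}])$, and in (II) the order is strictly smaller when $J\ge2$. The integral over $\theta_1,\dots,\theta_J$ is at most $C\hat\cL_2n^{-d/2}I_n(W)$. By Lemma \ref{l:occam}, in both regimes,
\begin{equation}\label{e:up}
\int_{\cE_{K,1}\cap\cG}\cL\,d\Pi\le CN_K,\qquad
\int_{\cE_{K,J}\cap\cG}\cL\,d\Pi\le o(1)N_K\quad(J\ge2).
\end{equation}
So the marginal likelihood has the order of $\sum_{K\le K_0}N_K$, and $J=1$ with high probability.

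\emph{Step 4: the other outcome clusters are empty.} Fix $\varepsilon\in(0,1)$, and repeat Step 3 for $J=1$ with the restriction $r_0>\varepsilon/n$. Since $\zeta_0\le1$,
\[
\int_{\varepsilon/n}^\infty\alpha r_0^{\alpha-1}Ee^{-nr_0\zeta_0}dr_0
\le n^{-\alpha}\{\Gamma(1+\alpha)C^\alpha-\varepsilon^\alpha e^{-\varepsilon}\}
\le\varepsilon n^{-\alpha}+C_\varepsilon\alpha n^{-\alpha/2}.
\]
The extra factor $\alpha$ costs a factor $1/\log n$ after integration. Hence $r_0>\varepsilon/n$ has posterior probability at most $C\varepsilon+o(1)$. Given $P\in\cG$, each subject belongs to the part $r_0P'$ with probability at most $r_0/p(O_i)\le Cr_0$. As $\varepsilon$ is arbitrary, with high probability all subjects belong to the outcome cluster that contains the heavy clusters. \qed

\subsection{Proof of Theorem \ref{t:main}}
Let $U_T=\{z\in Z:\mu_T^0(z)>0\}$, and let $R$ be the total weight of the unoccupied outcome clusters. Put
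\[
\Xi=\sum_{z\in U_T}\mu_T^0(z)g(z),\qquad\Omega=\max_{z\in U_T}\frac R{f(z)} .
\]
The weights $\mu_T$, and the values of $g$ on $\cS$, are Lipschitz functions of $p$ near $p_0$. Therefore, on $\cG$,
\begin{equation}\label{e:xi}
\Delta_T=\sum_{z\in\cS}\{\mu_\emptyset^0(z)-\mu_T^0(z)\}g_0(z)-\Xi+O(\epsilon_n).
\end{equation}
We show that $\Omega$ is the scale on which $\Xi$ varies, and then determine $\Omega$. The next two lemmas use only Assumption \ref{a:S}.

\begin{lem}\label{l:anti}
If $U_T\ne\emptyset$ and $\alpha$ is tight, then $\lim_{\delta\downarrow0}\limsup_n\sup_y\Pi_n(|\Xi-y|\le\delta\Omega)=0$.
\end{lem}
\begin{proof}
By (F2), given the concentrations, the normalized unoccupied part of $P$ is a prior draw, independent of the data and of the rest of $P$. Let $\theta'$, $\pi'$ and $f'$ be the parameter, weight and law of $(M,X)$ of its first outcome cluster. Then $\pi'\sim\text{Beta}(1,\alpha)$. By Jensen's inequality, $E\log\{1/f'(z)\}$ is at most the corresponding expectation for a single kernel drawn from the base measure, which is finite. Hence $\pi'\min_zf'(z)$ is bounded away from zero in probability.

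Condition on everything except $\theta'$, which then has law $P_{0,\theta}$. Neither $f$ nor $\Omega$ depends on $\theta'$, and
\[
\Xi=\text{constant}+\sum_{z\in U_T}\mu_T^0(z)\,\frac{R\pi'f'(z)}{f(z)}\,\Lambda(\theta'^\top\phi(z)).
\]
On any fixed ball of values of $\theta'$, the derivative in the intercept is at least $c\,\Omega\,\pi'\min_zf'(z)$. The normal density is bounded. So the conditional probability that $\theta'$ lies in the ball and $|\Xi-y|\le\delta\Omega$ is at most $C\delta/\{\pi'\min_zf'(z)\}$. Let $\delta\downarrow0$ and then enlarge the ball.
\end{proof}

\begin{lem}\label{l:leak}
If $m$ is at distance $D$ from $S$, then $(ne^{2\bar\sigma})^Df(m,x)$ is bounded away from zero in posterior probability.
\end{lem}
\begin{proof}
Let $m'\in S$ be nearest to $m$, and choose a subject $i$ with $(M_i,X_i)=(m',x)$. Let $\omega$ be the parameter of its mediator cluster. Given $P\in\cG$, the probability that this cluster is light is at most $C$ times the light weight. By Lemma \ref{l:few}, $\sigma(\omega)\le\bar\sigma$ with high probability.

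Condition on the partition and the other parameters of the occupied clusters, with $\sigma(\omega)\le\bar\sigma$. The density of the intercept $\omega_{q0}$ is proportional to its prior density times a product $\lambda$ of at most $n$ Bernoulli likelihoods. Let $t_0=-\log n-\bar\sigma$. The factors for ones are increasing in the intercept. Below $t_0$, the product of the factors for zeros lies between $(1-1/n)^n\ge1/4$ and $1$. Hence $\lambda(t)\le4\lambda(t')$ for $t\le t'\le t_0$.

On the negative half-line, the prior density is comparable to $e^{at}$ for some $a>0$. Comparing $(-\infty,t_0-y)$ with $[t_0-1,t_0]$, we see that $\omega_{q0}<t_0-y$ has conditional probability at most $Ce^{-ay}$ for $y\ge1$. The upper tail is treated in the same way.

Thus, except with probability $Ce^{-cy}+o(1)$, all linear predictors of this cluster are at most $\log n+2\bar\sigma+y$ in absolute value. In that case
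\[
k_\omega(m\mid x)\ge(ne^{2\bar\sigma+y})^{-D}\,k_\omega(m'\mid x).
\]
Given $P$, subject $i$ selects a cluster in proportion to its contribution to $p(O_i)$. By Markov's inequality, the clusters satisfying the last display contribute at least half of $p(O_i)$, except with probability $2Ce^{-cy}+o(1)$. Then $f(m,x)\ge(ne^{2\bar\sigma+y})^{-D}p(O_i)/2$, and $p(O_i)\ge c$ on $\cG$.
\end{proof}

\paragraph{The law of $R$.} Let $\nu$ be the rate of the gamma prior on $\alpha$. Given the outcome partition, $(\alpha,R)$ is independent of the data. By (F2), its density given $J_n=1$ is proportional to $\alpha^se^{-\nu\alpha}R^{\alpha-1}(1-R)^{n-1}$. So $u=\log(1/R)$ has density proportional to $(\nu+u)^{-s-1}(1-e^{-u})^{n-1}$, and $\alpha$ given $u$ is Gamma$(s+1,\nu+u)$.

For any $\varepsilon>0$, the factor $(1-e^{-u})^{n-1}$ is smaller than every power of $n$ when $u\le(1-\varepsilon)\log n$. It tends to one uniformly when $u\ge(1+\varepsilon)\log n$. With Theorem \ref{t:J}, this gives
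\begin{equation}\label{e:R}
\Pi_n(R\le n^{-y})\to y^{-s}\quad(y\ge1),\qquad\alpha\log n\text{ is tight}.
\end{equation}

\paragraph{Reduction to $\Omega$.} On $\{J_n=1\}$, let $\theta$ be the parameter of the occupied cluster. Then $|g(z)-g_\theta(z)|\le R/f(z)$ for every $z$. On $\cS$, this bound, \eqref{e:R} and Assumption \ref{a:L} give $|\theta-\theta_0|\le C\epsilon_n$ with high probability. On $U_T$, it then gives the upper bound in
\begin{equation}\label{e:sand}
\Omega/\log n-C\epsilon_n\le|\Delta_T-\Delta_T^*|\le\Omega+C\epsilon_n\quad\text{with high probability}.
\end{equation}
The lower bound follows from \eqref{e:xi} and Lemma \ref{l:anti} with $y=\sum_{U_T}\mu_T^0g_{\theta_0}$.

\paragraph{Part 1.} We claim that $f(z)=n^{-1+o(1)}$ in posterior probability for all $z\in U_T$. The upper bound holds on $\cG$. If $D_T=1$, the lower bound is Lemma \ref{l:leak}. In regime (II), apply (F2) inside the occupied outcome cluster. This gives $f(z)\ge(1-R)R_1f''(z)$, where $R_1\sim\text{Beta}(\beta,n)$ and $f''$ is generated by an independent $DP(\beta,H)$. As $\beta$ is fixed, $nR_1$ is bounded away from zero in probability. So is $f''(z)$, by Jensen's inequality as in Lemma \ref{l:anti}. This proves the claim.

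Therefore $\Omega=Rn^{1+o(1)}$. By \eqref{e:R} and \eqref{e:sand}, for $0<t<\frac12$,
\[
\Pi_n(|\Delta_T-\Delta_T^*|\le n^{-t})=\Pi_n(R\le n^{-1-t})+o(1)\to(1+t)^{-s}.
\]
Letting $t\downarrow0$ gives convergence to the point mass.

\paragraph{Part 2.} Lemma \ref{l:leak} gives $\Omega\le Rn^{D_T+o(1)}$, so the first claim follows from \eqref{e:R} and \eqref{e:sand}.

For the second, choose $z=(m,x)\in U_T$ with $m$ at distance at least two from $S$. On $\cV_K$, each cluster has $h(\omega_l)\le n^{-1/3}$. Since $\log\Lambda$ is $1$-Lipschitz, $k_{\omega_l}(m\mid x)\le e^{\bar\sigma}h(\omega_l)\le n^{-1/4}$. One of the $Q$ factors of this probability is therefore at most $n^{-1/(4Q)}$. Flipping that coordinate gives another forbidden pattern, whose probability is larger by a factor of at least $n^{1/(4Q)}/2$. Summing over $l$,
\[
\tilde f(z)\le2n^{-1/(4Q)}\tilde f(Z)\le n^{-1-b},\qquad b=1/(5Q).
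\]

Repeat the lower bound \eqref{e:low} on the smaller set where $r_1\le n^{-2}$ and $n^{-1-b}<r_0\le n^{-1}$. The expectation over $\alpha,\beta$ becomes
\[
E\big[\beta^{K-1}n^{-2\beta}(n^{-\alpha}-n^{-(1+b)\alpha})\big],
\]
which in regime (I) still has order $(\log n)^{-(s+s'+K-1)}$. By \eqref{e:up}, the union of these sets over $K\le K_0$ has posterior probability at least some $c_1>0$.

By Step 4, $R=r_0$ on this union, apart from an event of probability $o(1)$. Then $f(z)\le\tilde f(z)+r_1+r_0\le3R$. Hence $\Pi_n(\Omega\ge1/3)\ge c_1-o(1)$. For small $\delta$, \eqref{e:xi} and Lemma \ref{l:anti} give $\Pi_n(\Delta_T\in I,\ \Omega\ge1/3)\le c_1/3$ for all intervals $I$ of length $\delta$. Every such interval thus has posterior probability at most $1-c_1/2$. \qed

\subsection{Proof of Theorem \ref{t:fixed}}
Let $p^{(i)}=\Pi_i[p]$ be the predictive law after $i$ observations. The chain rule for relative entropy and the first claim of Lemma \ref{l:contr} give
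\[
\sum_{i=0}^{n-1}E_{p_0}\Pi_i[f(Z)]\le\sum_{i=0}^{n-1}E_{p_0}\KL(p_0\|p^{(i)})\le C\log n .
\]
Hence $nE_{p_0}\Pi_n[f(Z)]$ is bounded along a subsequence. By (F2), $R\sim\text{Beta}(\alpha,n)$ for every sample, so $nR$ is bounded away from zero in probability. The same then holds for $\Omega\ge R/f(Z)$ along the subsequence, jointly over the sample and the posterior. By \eqref{e:xi}, uniformly over intervals $I$ of length $\delta$,
\[
\Pi_n(\Delta_T\in I)\le\Pi_n(\Omega<\sqrt\delta)+\sup_y\Pi_n(|\Xi-y|\le\sqrt\delta\,\Omega)+o_P(1).
\]
Take expectations and apply Lemma \ref{l:anti}, whose proof is uniform over all samples when $\alpha$ is fixed. \qed

\subsection{Proof of Theorem \ref{t:comp}}
Let $\bar f$ and $\bar g$ be the components of $\bar p$. Jensen's inequality and Lemma \ref{l:contr} give $\Pi_n[\|\bar p-p_0\|_1]\le C\epsilon_n$. So \eqref{e:xi} holds for $\bar p$, with an error of order $\epsilon_n$ in probability.

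For $z\in U_T$, the proof of Theorem \ref{t:main}(1) shows that $nf(z)$ is bounded away from zero in probability, because $\bar\sigma$ is now constant. Since $\Pi_n[f(z)/\bar f(z)]=1$, the same is true of $n\bar f(z)$. On $\{J_n=1\}$, a new outcome cluster has predictive weight $\alpha/(\alpha+n)$, so
\[
|\bar g(z)-g_\theta(z)|\le\frac{\alpha}{(\alpha+n)\bar f(z)} .
\]
The result follows because $\alpha\log n$ is tight and $|\theta-\theta_0|\le C\epsilon_n$ with high probability. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ascolani, F., A. Lijoi, G. Rebaudo and G. Zanella (2023). Clustering consistency with Dirichlet process mixtures. \emph{Biometrika} 110, 551--558.

Chatton, A., G. Lefebvre, M. E. Schnitzer and D. Talbot (2026). The positivity assumption in causal mediation analyses? Checked! arXiv:2607.25072.

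Cifarelli, D. M. and E. Regazzini (1990). Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.} 18, 429--442.

Dunson, D. B. and C. Xing (2009). Nonparametric Bayes modeling of multivariate categorical data. \emph{J. Amer. Statist. Assoc.} 104, 1042--1051.

Escobar, M. D. and M. West (1995). Bayesian density estimation and inference using mixtures. \emph{J. Amer. Statist. Assoc.} 90, 577--588.

Gustafson, P. (2005). On model expansion, model contraction, identifiability and prior information. \emph{Statist. Sci.} 20, 111--140.

Kim, C., M. J. Daniels, J. W. Hogan, C. Choirat and C. M. Zigler (2019). Bayesian methods for multiple mediators. \emph{Ann. Appl. Stat.} 13, 1927--1956.

Li, F., P. Ding and F. Mealli (2023). Bayesian causal inference: a critical review. \emph{Phil. Trans. R. Soc. A} 381, 20220153.

Manrique-Vallier, D. and J. P. Reiter (2014). Bayesian estimation of discrete multivariate latent structure models with structural zeros. \emph{J. Comput. Graph. Statist.} 23, 1061--1079.

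Miller, J. W. and M. T. Harrison (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{J. Mach. Learn. Res.} 15, 3333--3370.

Moon, H. R. and F. Schorfheide (2012). Bayesian and frequentist inference in partially identified models. \emph{Econometrica} 80, 755--782.

Pitman, J. (1996). Some developments of the Blackwell--MacQueen urn scheme. In \emph{Statistics, Probability and Game Theory}, 245--267. IMS.

Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Springer.

Poirier, D. J. (1998). Revising beliefs in nonidentified models. \emph{Econometric Theory} 14, 483--509.

Rousseau, J. and K. Mengersen (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Stat. Soc. B} 73, 689--710.

Roy, S., M. J. Daniels, B. J. Kelly and J. Roy (2022). A Bayesian nonparametric approach for causal inference with multiple mediators. arXiv:2208.13382.

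Wade, S., S. Mongelluzzo and S. Petrone (2011). An enriched conjugate prior for Bayesian nonparametric inference. \emph{Bayesian Anal.} 6, 359--386.

Wade, S., D. B. Dunson, S. Petrone and L. Trippa (2014). Improving prediction from Dirichlet process mixtures via enrichment. \emph{J. Mach. Learn. Res.} 15, 1041--1071.

Zhu, A. Y., N. Mitra and J. Roy (2023). Addressing positivity violations in causal effect estimation using Gaussian process priors. \emph{Stat. Med.} 42, 33--51.
\par}
\end{document}
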